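# Multi-Threshold Loyalty Programs: Threshold Complexity and the Cost of Progressive Bonuses

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Huang and Wierman showed that, for $n$ owners with ordered marginal costs, a multi-threshold loyalty program with $n$ thresholds is optimal among *progressive* programs, those with a non-decreasing marginal bonus. We work in their monopoly model, with convex costs and ties broken in the platform's favor. We determine, up to absolute constants and for all $n$ and $\varepsilon\le1/2$, the worst-case number of thresholds needed to earn a $1-\varepsilon$ fraction of the best progressive revenue. It is $\Theta(\varepsilon^{-1}\ln(1+\varepsilon n))$ for ordered owners and $\Theta(\varepsilon^{-2}\ln(1+\varepsilon^2n))$ without any ordering. For ordered owners we also characterize the exact guarantee of every number of thresholds. We then compare progressive programs with all deterministic, anonymous programs. The worst-case revenue gap is exactly the harmonic number $H_n$ in general. For ordered owners it lies between $\frac14\ln n$ and $1+\frac1e\ln n$, and equals $5/4$ when $n=2$.

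## 1 Introduction

A sharing platform has to buy its capacity from people who could use that capacity themselves. A common way to do so is a bonus ladder, in which the pay per unit rises each time a supplier passes a threshold. Such ladders have few steps, while the suppliers they serve are many and diverse.

Fang, Huang and Wierman [1] gave a justification for these multi-threshold loyalty programs (MTLPs). Their Theorem 3.6 states that, for $n$ owners with ordered marginal costs, an MTLP with $n$ thresholds maximizes revenue among programs with a non-decreasing marginal bonus. This result has three limitations. It spends one threshold on each distinct owner. It excludes owners whose marginal costs cross, such as a driver with a few cheap hours and a driver with many moderately priced ones. It also compares ladders only with other progressive programs.

*This paper measures what happens when each of these restrictions is lifted.* Throughout, a monopolist offers one deterministic program to $n$ owners with convex costs, and ties are broken in its favor.

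**Contributions of this paper.**

*First*, in ordered markets we characterize the exact fraction of the best progressive revenue that $k$ thresholds guarantee, for every $k$ and $n$ (Theorem 3.1). The theorem of [1] is the case $k=n$. A loss of $\varepsilon\le 1/2$ requires $\Theta(\varepsilon^{-1}\ln(1+\varepsilon n))$ thresholds in the worst case.

*Second*, we remove the ordering. Against the same benchmark, the answer becomes $\Theta(\varepsilon^{-2}\ln(1+\varepsilon^2n))$ (Theorem 3.3). Logarithmically many thresholds still suffice for any fixed accuracy, but crossing costs square the dependence on that accuracy.

*Third*, we compare with programs that need not be progressive. In ordered markets they earn at most $1+\frac1e\ln n$ times as much as the best MTLP, and this is asymptotically tight within a factor $4/e$ (Theorem 4.1). Without ordering, the worst-case gap is exactly $H_n=\sum_{j\le n}1/j$ (Theorem 4.3).

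**Related literature.** After a change of variables, the model is one of nonlinear pricing [2, 3]. Progressive programs are concave tariffs, and MTLPs are menus of two-part tariffs. It is classical that a concave tariff can be replaced by its tangents [4], and we claim no novelty for that step. For a fixed, regular one-dimensional population, the loss from offering $k$ options is of order $1/k^2$ [4, 5]. Our bounds are uniform over populations, and they show that the worst-case rates are slower.

Two comparisons of tariff formats are close to ours. Wong [6] ranks incremental discounts against bundling and all-units discounts, and finds them weakly worst when the number of blocks is unrestricted. Section 4 bounds the size of such a gap. Bergemann, Cai, Wu and Zabarnyi [7] prove constant-factor guarantees for two-part tariffs and menus of them, given a bound on the elasticity of marginal cost. Their menu size depends on the number of ironing intervals. We assume no elasticity bound and allow any accuracy.

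In algorithmic pricing, Balcan and Beyhaghi [8] discretize menus of two-part tariffs, with an additive loss that depends on the menu length and the number of units. Chawla et al. [9] round the prices of ordered items to powers of $1+\varepsilon^2$. The underlying device of discounting before rounding appears in [10], where it is credited to Nisan, and in [11]. Our Lemma 7.2 is a version of it. What we add is a matching lower bound, and an upper bound that is independent of the range of values and allows the benchmark to lose money on some owners. Chaudhury et al. [12] bound the kinks of an optimal tariff by the number of buyers, for budget-constrained buyers with linear values.

We also borrow three known ideas: the harmonic bound for a single price (cf. [13]), randomly shifted grids (used for short price lists by Jin and Li [14]), and logarithmic valuations, from which per-unit prices collect little [15].

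## 2 Model and Preliminaries

We use the monopoly model of [1]. Proofs are collected in the appendix.

### 2.1 Demand and supply

Demand exceeds supply, and renters pay a fixed price $q>0$ per unit. There are $n$ owners, with identical owners counted separately. Owner $i$ holds one unit and has a continuous, concave, non-decreasing self-usage utility $f_i$. Sharing $s\in[0,1]$ costs her $c_i(s)=f_i(1)-f_i(1-s)$ and creates the surplus
$$v_i(s)=qs-c_i(s).$$
Thus $v_i$ is concave, $v_i(0)=0$, and its slopes are at most $q$.

### 2.2 Programs and revenue

A *program* is a non-decreasing, right-continuous total pay function $W$ with $W(0)=0$. Any base pay is included in $W$. We describe a program by its *commission*
$$P(s)=qs-W(s).$$
Owner $i$ chooses a maximizer $s_i$ of $v_i-P$, breaking ties toward a larger commission. We say that she *pays* $r_i=P(s_i)$. The revenue is $\sum_i r_i$.

**Definition 2.1.** A program is **progressive** if $W(s)=\int_0^sB$ for a non-decreasing $B:[0,1]\to[0,\infty)$. It is a **$k$-MTLP** if, in addition, $B$ takes at most $k$ positive values. A **$k$-milestone program** is a step function $W$ with at most $k$ jumps.

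A positive base pay thus counts as a threshold at zero. We write $R_k$, $R_{\rm pro}$ and $R_{\rm all}$ for the supremum revenues of $k$-MTLPs, progressive programs and all programs. Ratios are taken over markets with $R_{\rm all}>0$.

### 2.3 Heterogeneous suppliers

A market is *ordered* if $v_i-v_{i+1}$ is non-decreasing for each $i$. Owner 1 then has the lowest marginal cost, which reverses the indexing of [1].

Let $K(n,\varepsilon)$ be the least $k$ such that $R_k\ge(1-\varepsilon)R_{\rm pro}$ in every $n$-owner market. Define $K_{\rm ord}(n,\varepsilon)$ in the same way for ordered markets.

Our assumptions on utilities are weaker than those of [1], but the negative results do not depend on this.

**Proposition 2.2.** *The worst-case examples for Theorems 3.1, 3.3, 4.1 and 4.3 and Corollary 3.2 can be chosen with each $f_i$ continuously differentiable and $f_i'(1)=0<f_i'(x)$ for $x<1$. In the ordered examples, the derivatives can also be strictly ordered on $[0,1)$.*

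## 3 Subsidies with Few Thresholds

This section keeps the benchmark $R_{\rm pro}$ of [1] and limits the length of the ladder.

### 3.1 Ordered markets

For $x_1\ge\dots\ge x_n\ge0$, the largest area of a $k$-step staircase under $x$ is
$$\Gamma_k(x)=\max_{\substack{0=m_0<m_1<\dots<m_l\le n\\ l\le k}}\ \sum_{j=1}^l(m_j-m_{j-1})x_{m_j}.$$
Define
$$\rho(n,k)=\min_{x\ne0}\frac{\Gamma_k(x)}{\sum_ix_i},\qquad \varphi(h)=\frac{1-e^{-h}}h.$$

**Theorem 3.1.** *For $1\le k\le n$, the infimum of $R_k/R_{\rm pro}$ over ordered $n$-owner markets is exactly $\rho(n,k)$. Moreover,*
$$\varphi(H_n/k)\le\rho(n,k)\le\min\Big\{\frac k{H_n},\ \varphi(H_n/k)+\frac1{H_n}\Big\}.\tag{1}$$

Since $\rho(n,n)=1$, we recover the theorem of [1]. Since $\rho(n,n-1)<1$, all $n$ thresholds can be needed for exact optimality. A small loss reduces this number sharply.

**Corollary 3.2.** *For $n\ge1$ and $0<\varepsilon\le1/2$, with absolute implied constants,*
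$$K_{\rm ord}(n,\varepsilon)=\Theta\big(\varepsilon^{-1}\ln(1+\varepsilon n)\big).$$
*For fixed $\varepsilon$ and $n\to\infty$, we have $K_{\rm ord}(n,\varepsilon)\sim(\ln n)/\varphi^{-1}(1-\varepsilon)$.*

The intuition is that a rate designed for one owner also secures her commission from every owner with lower costs.

### 3.2 General markets

When marginal costs cross, a slight change in the ladder can move an owner many steps down. The next theorem gives the cost of preventing this.

**Theorem 3.3.** *In every $n$-owner market, $R_n=R_{\rm pro}$. For $n\ge1$ and $0<\varepsilon\le1/2$, with absolute implied constants,*
$$K(n,\varepsilon)=\Theta\big(\varepsilon^{-2}\ln(1+\varepsilon^2n)\big).$$

For example, at $\varepsilon=n^{-1/2}$, ordered markets need $\Theta(\sqrt n\ln n)$ thresholds in the worst case, while general markets need $\Theta(n)$.

The main obstacle in the upper bound is that a progressive program may pay a marginal bonus above $q$ and lose money on some owners. Rounding errors scale with gross commissions, which can be much larger than net revenue. We show that large gross commissions can arise only where the commission falls at nearly its steepest rate. A further $O(\ln n)$ thresholds control the error there.

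## 4 Subsidies without Progressivity

We now use the benchmark $R_{\rm all}$. By Theorem 3.3, the ratio $R_{\rm all}/R_{\rm pro}$ is the loss of the best MTLP of any length.

### 4.1 Ordered markets

**Theorem 4.1.** *Let $\Lambda_n$ be the supremum of $R_{\rm all}/R_{\rm pro}$ over ordered $n$-owner markets. Then $\Lambda_2=5/4$, and for every $n$,*
$$\frac{3+H_n}4\le\sum_{j=1}^n\big(\sqrt j-\sqrt{j-1}\big)^2\le\Lambda_n\le1+\sum_{j=2}^n\frac{(j-1)^{j-1}}{j^j}\le1+\frac{\ln n}e.$$

Hence the restriction to progressive programs in [1] cannot be dropped, even for two owners. The platform may want a *lower* marginal bonus on units that only its cheapest owners supply. Lump-sum rewards can achieve this effect.

**Proposition 4.2.** *Over ordered $n$-owner markets, the infimum of the ratio of the best $k$-milestone revenue to $R_{\rm all}$ is exactly $\rho(n,k)$.*

### 4.2 General markets

**Theorem 4.3.** *Every $n$-owner market satisfies $R_{\rm all}\le H_nR_1$, and the supremum of $R_{\rm all}/R_{\rm pro}$ over such markets is exactly $H_n$.*

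Against unrestricted programs, additional thresholds therefore improve the worst-case guarantee in ordered markets but not in general markets.

## 5 Case Study

We illustrate the results with two analytic examples.

**Can a falling bonus beat every ladder?** Let $q=2$, $c_1(s)=s$ and $c_2(s)=s+s^2/2$. Then $v_1(s)=s$ and $v_2(s)=s-s^2/2$. Pay at the marginal rate $1+s$ on $[0,1/2)$ and at rate $1$ afterwards. Owner 2 shares $1/2$ and pays $3/8$, while owner 1 shares $1$ and pays $7/8$. The revenue is $5/4$. Section 7.5 shows that no progressive program earns more than $1$.

**How long should the ladder be?** Consider $10^6$ ordered owners, so that $H_n\approx14.39$. By (1), ten thresholds guarantee more than half of $R_{\rm pro}$. Seventy guarantee 90%, and thirty-seven do not.

## 6 Conclusion

We have determined, up to constants, how many thresholds an MTLP needs in the worst case to approach the best progressive revenue, with and without ordered costs. We have also bounded the revenue lost by requiring progressive bonuses. We did not determine the leading constant of $\Lambda_n$, which lies between $1/4$ and $1/e$. Our threshold lower bounds use sharing levels spread over many orders of magnitude, so shorter ladders may suffice when that spread is limited.

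## 7 Appendix: Proofs

### 7.1 Basic tools

Call a line $\ell$ *admissible* if $\ell(0)\ge0$ and its slope is at most $q$. The commissions of $k$-MTLPs are exactly the functions $\min\{qs,\ell_1,\dots,\ell_k\}$ with admissible lines.

A progressive commission $P$ is concave. Put $b=q-B$. The *tangent at $\sigma$* is the line through $(\sigma,P(\sigma))$ with slope $b(\sigma)$. It is admissible and lies above $P$.

We specify examples by Lipschitz concave functions $v_i$ with $v_i(0)=0$, and take $q$ larger than all their slopes. Costs are then strictly increasing. Rescaling money gives any desired value of $q$.

**Lemma 7.1.**

(a) *Under any program, the $m$-th largest payment is at most $R_1/m$.*

(b) *If all $v_i$ are non-decreasing, lines of non-negative slope suffice for $R_k$.*

(c) *If $v_i$ is piecewise linear and $P$ is progressive, $s_i$ may be taken to be $0$, $1$ or a breakpoint of $v_i$.*

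(d) *In an ordered market, if $s$ is a best response of $j$ and $i<j$, then $i$ has a best response of at least $s$. We may take $s_1\ge\dots\ge s_n$ without changing payments.*

*Proof.* (a) Suppose $m$ owners pay at least $F>0$. Each has $qs_i\ge v_i(s_i)\ge F$. Under the commission $\min\{qs,F\}$, level $s_i$ gives her non-negative utility, while levels with $qs<F$ give non-positive utility. So she pays $F$. Nobody pays a negative amount, and hence $R_1\ge mF$.

(b) An owner in effect picks a line and a level. A line $\ell$ of negative slope is used only at $s=1$. Replacing it by the constant $\ell(1)$ preserves the utility and payment that it offers. This constant is admissible unless $\ell(1)<0$. In that case every owner obtains utility above $\max v_i$, so all payments are negative and the program can be discarded.

(c) On a linear piece of $v_i$, the function $v_i-P$ is convex. An interior maximizer forces it to be constant there. Then $P$ is affine on the piece, both endpoints are maximizers, and one of them pays at least as much.

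(d) For $t<s$,
$$v_i(s)-v_i(t)\ge v_j(s)-v_j(t)\ge P(s)-P(t),$$
which gives the first claim. If $s_i<s_j$, both inequalities are equalities for $(t,s)=(s_i,s_j)$. Both levels are then optimal for both owners, and tie-breaking gives $r_i=r_j$. Swapping such pairs sorts the choices. ∎

**Lemma 7.2 (discounting).** *Let $0<\eta<1$, $\widehat P\ge P$ and $|\tilde v-v|\le\gamma$. If $s$ maximizes $v-P$ and $s'$ maximizes $\tilde v-(1-\eta)\widehat P$, then*
$$\widehat P(s')\ge P(s)-\frac{\widehat P(s)-P(s)+2\gamma}{\eta}.$$

*Proof.* Add the inequalities $v(s)-P(s)\ge v(s')-\widehat P(s')$ and $\tilde v(s')-(1-\eta)\widehat P(s')\ge\tilde v(s)-(1-\eta)\widehat P(s)$. This gives
$$\eta\widehat P(s')\ge\eta P(s)-(1-\eta)\big(\widehat P(s)-P(s)\big)-2\gamma.\qquad∎$$

Finally, put $\psi(y)=y\ln(1+n/y)$. This function is increasing and concave, with $\psi(0^+)=0$, $\psi\le n$ and $\psi(n)=n\ln2$. The orders claimed in Section 3 are $\psi(1/\varepsilon)$ and $\psi(1/\varepsilon^2)$.

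Suppose $0<c\le1$ and $c\min\{n,y\}\le M\le n$. Then $T=\lfloor\log_2(1+n/M)\rfloor\ge1$ satisfies
$$M(2^T-1)\le n,\qquad TM\ge\frac{\psi(M)}{2\ln2}\ge\frac c2\,\psi(y).\tag{2}$$

### 7.2 Proofs of Theorem 3.1 and Proposition 4.2

**Step (i): The guarantee.** Fix a program $P$ with positive revenue and sorted choices. Put $x_m=\max\{0,r_m,\dots,r_n\}$, and let $S$ be a set of at most $k$ indices attaining $\Gamma_k(x)$.

For each distinct positive value $x_m$ with $m\in S$, *select* the owner of largest index who pays that value. Her index is at least $m$, and all later owners pay strictly less. Among selected owners, a larger payment therefore goes with a strictly larger sharing level.

We construct a commission $\widetilde P\ge0$ under which, for each selected $j$, all owners $i\le j$ pay at least $r_j$. Its revenue is then at least $\Gamma_k(x)\ge\rho(n,k)\sum_ir_i$.

Suppose first that $P$ is progressive. Let $h$ be the selected owner who pays most. For any other selected $j$, the tangent $\ell_j$ at $s_j$ has positive slope, because $s_h>s_j$ and $r_h>r_j$. Set
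$$\widetilde P(s)=\min\{qs,\ r_h,\ \ell_j(s)\ (j\ne h\text{ selected})\}.$$
This is a non-decreasing $k$-MTLP commission, and $\widetilde P(s_j)=r_j$ for every selected $j$.

Wherever $\widetilde P<r_h$, we have $\widetilde P\ge P$, so such levels are no better for $j$ than $s_j$. Hence $j$ has a best response paying at least $r_j$. By Lemma 7.1(d), so does every $i<j$.

For an arbitrary program, let $\widetilde W(s)$ be the largest $W(s_j)$ over selected $j$ with $s_j\le s$, or $0$ if there is none. This is a $k$-milestone program. We have $\widetilde W\le W$ with equality at each selected $s_j$, so $s_j$ remains a best response of $j$. Also $\widetilde P\ge0$, and $\widetilde P(s)\ge r_j$ for $s\ge s_j$. Lemma 7.1(d) again applies.

**Step (ii): Tightness.** Fix $1\ge x_1\ge\dots\ge x_n\ge0$ and $\tau>0$. Let
$$P^*(s)=\tau\ln\big(1+(e^{1/\tau}-1)s\big),\qquad v_i=\min\{P^*,x_i\}.$$
This market is ordered. The commission $P^*$ extracts the full surplus, so $R_{\rm pro}=R_{\rm all}=\sum_ix_i$.

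Consider a $k$-MTLP, whose lines $a_j+b_js$ may be assumed to have $b_j\ge0$. An owner $i$ who shares $s>0$ receives positive pay, so she uses one of these lines. Optimality of $s$ on that line gives $b_j\le v_i'(s^-)\le(P^*)'(s)\le\tau/s$. She thus pays at most $a_j+\tau$, where $a_j\le x_i$.

The intercepts used form a staircase under $x$ with at most $k$ positive values. Hence $R_k\le\Gamma_k(x)+n\tau$, and we let $\tau\to0$.

Under a $k$-milestone program, each owner chooses zero or a milestone. There are at most $k$ distinct positive payments, and $r_i\le x_i$. The revenue is at most $\Gamma_k(x)$.

**Step (iii): The bounds (1).** Let $\lfloor m\rfloor_S$ be the largest element of $S\cup\{0\}$ not exceeding $m$, and put $x_{n+1}=0$. The staircase with index set $S$ has area $\sum_m(x_m-x_{m+1})\lfloor m\rfloor_S$, while $\sum_ix_i=\sum_m(x_m-x_{m+1})m$. Thus, for any random $S$ with $|S|\le k$,
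$$\rho(n,k)\ge\min_{m}\frac{\mathbb E\lfloor m\rfloor_S}{m}.\tag{3}$$

Put $h=H_n/k$ and $H_0=0$. Define $\mu(t)=m$ on $(H_{m-1},H_m]$ and $\mu(t)=0$ for $t\le0$. Let $\Phi(t)=\int_{-\infty}^t\mu$. Then $\Phi(H_m)=m$ and $\Phi'\ge\Phi$ almost everywhere, so $\Phi(t-h)\le e^{-h}\Phi(t)$.

Take $U$ uniform on $(0,1)$ and $S=\{\mu((j-U)h):1\le j\le k\}$. The last point of the lattice $(\mathbb Z-U)h$ not exceeding $H_m$ is uniform on $(H_m-h,H_m]$. If it is positive, it is one of the $k$ points used. Therefore
$$\mathbb E\lfloor m\rfloor_S\ge\frac{\Phi(H_m)-\Phi(H_m-h)}h\ge m\,\varphi(h).$$

For the upper bounds, take $x_m=1/m$. A staircase has area $\sum_j(1-m_{j-1}/m_j)\le k$. Its first term is $1$. The others have the form $1-e^{-y_j}$ with $\sum_jy_j\le\ln n\le H_n$. Padding to $k$ terms with zeros and using concavity bounds their sum by $k(1-e^{-H_n/k})$. Dividing by $H_n$ completes the proof. ∎

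### 7.3 Proof of Corollary 3.2

The asymptotic formula follows from (1), since $\varphi$ is continuous and strictly decreasing.

For the uniform upper bound, put $m_1=1$ and $m_{j+1}=\lfloor(1+\varepsilon)m_j\rfloor+1$. Let $S$ consist of the terms not exceeding $n$. Then $\lfloor m\rfloor_S\ge(1-\varepsilon)m$ for all $m\le n$.

Since $m_{j+1}-m_j\ge(1+\varepsilon m_j)/2$, induction gives $1+\varepsilon m_j\ge(1+\varepsilon/2)^j$. Hence $|S|=O(\psi(1/\varepsilon))$, and (3) applies.

For the lower bound, (1) gives
$$K(n,\varepsilon)\ge K_{\rm ord}(n,\varepsilon)\ge H_n/2.\tag{4}$$
This suffices when $\varepsilon\ge1/4$. Otherwise, let $M=\min\{n,\lceil1/(4\varepsilon)\rceil-1\}$, which is at least $\frac18\min\{n,1/\varepsilon\}$, and take $T$ from (2).

Let $x$ contain $2^{T-1-t}$ copies of $2^t(1+u/M)$ for each $0\le t<T$ and $1\le u\le M$, padded with zeros. Then $\sum_ix_i\le TM2^T$.

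If a staircase does not use the value $2^t(1+u/M)$, each copy loses at least $2^t/M$, for a total of at least $2^{T-1}/M$. When $k\le TM/2$, the relative loss is therefore at least $1/(4M)>\varepsilon$. So $K_{\rm ord}>TM/2=\Omega(\psi(1/\varepsilon))$. ∎

### 7.4 Proof of Theorem 3.3

Given a progressive $P$, take the minimum of $qs$ and the tangents at $s_1,\dots,s_n$. This function lies above $P$ and agrees with it at each $s_i$, which remains a best response. Hence $R_n=R_{\rm pro}$.

#### Upper bound

Write $R=R_{\rm pro}$, $\eta=\varepsilon/11$ and $\lambda=\eta^2$. By concavity, $\psi(1/\lambda)\le121\,\psi(1/\varepsilon^2)$, so it suffices to use $O(\psi(1/\lambda))$ thresholds. If $\lambda n<1$, then $n\le\psi(1/\lambda)/\ln2$ and we are done. Assume $\lambda n\ge1$, and fix a progressive $P$ with positive revenue.

**Step (i): Make the negative part linear.** To *cut* $P$ at $\sigma$, replace it on $[\sigma,1]$ by its tangent $\ell$ at $\sigma$. The result $P^\sigma$ is progressive. The difference $P^\sigma-P$ is non-decreasing and vanishes on $[0,\sigma]$. This has two consequences.

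- An owner with $s_i\le\sigma$ keeps $s_i$ as a best response and pays at least $r_i$.
- An owner with $s_i>\sigma$ has a best response in $[0,s_i]$. By concavity, she pays at least $\min\{0,\ell(s_i)\}$.

If $P(1)<0$, let $z$ be the largest zero of $P$ and put $\beta=-b(z)$. Then $\beta>0$, since $P$ is positive somewhere in $(0,z)$. Cutting at $z$ lowers no payment, so we replace $P$ by $P^z$ and recompute the choices. If $P(1)\ge0$, put $z=1$ and take any $\beta>0$ with $b\ge-\beta$. In both cases,
$$b\ge-\beta,\qquad P\ge0\text{ on }[0,z],\qquad P(s)=-\beta(s-z)\text{ on }(z,1].$$

**Step (ii): Bound the gross commission by slope.** Let $D=-\sum_{s_i>z}r_i$ and $J=\lceil H_n\rceil$. Revenue is positive, so Lemma 7.1(a) gives $D\le JR$.

Assign each owner with $s_i\le z$ the *class*
$$j_i=\Big\lfloor J\sqrt{\max\{0,-b(s_i)\}/\beta}\Big\rfloor\in\{0,\dots,J\}.$$
The class is a non-decreasing function of $s_i$. Let $G_j$ be the total payment of owners of class less than $j$. We claim that
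$$G_j\le R+(j/J)^2D\qquad(1\le j\le J+1).$$

If there are no such owners, this is trivial. Otherwise, cut at the largest level that they choose. The tangent $\ell$ there is non-negative on $[0,z]$ and has slope at least $-(j/J)^2\beta$. Thus $\ell\ge(j/J)^2P$ on $(z,1]$. By Step (i), the cut program earns at least $G_j-(j/J)^2D$. It also earns at most $R$, which proves the claim.

Summation by parts now gives
$$\sum_{s_i\le z}\frac{r_i}{j_i+1}=\sum_{j=1}^{J}\frac{G_j}{j(j+1)}+\frac{G_{J+1}}{J+1}\le R+\frac{2J+1}{J^2}D\le4R.\tag{5}$$

**Step (iii): Choose the tangents.** We assign each owner a tangent $\ell$, with error $e_i=\ell(s_i)-r_i\ge0$.

All owners with $s_i>z$ receive the tangent at $z$. By Lemma 7.1(a), fewer than $1/\lambda$ owners pay more than $\lambda R$, and each receives her own tangent. These errors are zero.

Give each remaining owner the *grade* $\lfloor\log_{1+\lambda}(1+nr_i/R)\rfloor$. Grades lie between $0$ and $\nu=\lfloor\log_{1+\lambda}(1+\lambda n)\rfloor$. If $h$ and $i$ have the same grade, then
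$$r_h-r_i\le\lambda(r_i+R/n).$$
Group these owners by grade, by class, and by whether $b(s_i)\ge0$.

Owners with $b(s_i)\ge0$ have class zero and form at most $\nu+1$ groups. In each group, use the tangent of the member $h$ who shares most. Then $e_i\le r_h-r_i$.

Among owners with $b(s_i)<0$, the grade is non-increasing and the class is non-decreasing in $s_i$. They therefore form at most $\nu+J+1$ groups. In each group, use the tangent of the member $h$ who shares least. Concavity gives $r_h-r_i\le|b(s_i)|(s_i-s_h)$, so
$$e_i=(r_h-r_i)-|b(s_h)|(s_i-s_h)\le(r_h-r_i)\Big(1-\frac{|b(s_h)|}{|b(s_i)|}\Big).$$
The last factor is at most $1-j_i^2/(j_i+1)^2\le2/(j_i+1)$.

In both cases $e_i\le2\lambda(r_i+R/n)/(j_i+1)$. By (5), $\sum_ie_i\le10\lambda R$.

We have used at most $1/\lambda+2\nu+J+3$ tangents. This is $O(\psi(1/\lambda))$, because $\lambda n\ge1$ and $J\le2+\ln(\lambda n)+1/\lambda$.

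**Step (iv): Discount.** Let $\widehat P$ be the minimum of $qs/(1-\eta)$ and the chosen tangents. Then $\widehat P\ge P$, and $(1-\eta)\widehat P$ is an MTLP commission with at most one threshold per tangent. By Lemma 7.2 with $\gamma=0$, it earns at least
$$(1-\eta)\Big(\sum_ir_i-10\eta R\Big).$$
Taking the supremum over $P$ gives at least $(1-11\eta)R=(1-\varepsilon)R$.

#### Lower bound

Let $L$ be the largest even integer not exceeding $\min\{\sqrt n,1/(128\varepsilon)\}$. If $L<36$, then $n$ or $1/\varepsilon$ is bounded by an absolute constant, and (4) suffices. Assume $L\ge36$, and take $T$ from (2) with $M=L^2$. Then $TL^2=\Omega(\psi(1/\varepsilon^2))$. Since $K\ge1$, it is enough to show that $R_k<(1-\varepsilon)R_{\rm pro}$ in some market whenever
$$2k+2\le TL^2/576.\tag{6}$$

**Step (i): The market.** Create $N=TL^2$ *items* with values
$$2^t\Big(1+\frac aL+\frac u{2L^2}\Big),\qquad0\le t<T,\quad0\le a,u<L.$$
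Items with the same $t$ form a *scale*, and items with the same $(t,a)$ form a *block*.

Within a block of scale $t$, consecutive values differ by $w_t=2^t/(2L^2)$. Each of them exceeds zero, and all values in earlier blocks, by at least $\delta_t=2^t/(4L)$.

List the values as $x_1<\dots<x_N<X:=2^T$. Put $A=4L^2X$, and place item $m$ at the sharing level $d_m=A^{m-N}$. Let $P^*$ interpolate linearly between $(0,0)$ and the points $(d_m,x_m)$. Its slope after $d_m$ is at most $X/((A-1)d_m)\le w_0/d_m$, and its slope before $d_m$ is at least $w_0/d_m$. So $P^*$ is concave.

An item $m$ of scale $t$ has $2^{T-1-t}$ owners. Their surplus interpolates between $(0,0)$, the points of all items in earlier blocks, and $(d_m,x_m)$. It is constant after $d_m$. This function is concave, non-decreasing and at most $P^*$.

By (2), there are at most $n$ such owners. Give any remaining owners zero surplus. The commission $P^*$ extracts the full surplus, so
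$$R_{\rm pro}=\sum_i\max v_i<TL^22^T.$$

**Step (ii): A short ladder has few plateaus.** Fix a $k$-MTLP whose lines have non-negative slopes, and put $\pi_m=P(d_m)$. The items with $\pi_m\le X$ form an initial segment. It splits into at most $k+1$ runs, each lying on one line $\alpha+\theta s$ with $\alpha,\theta\ge0$.

If $m$ is not the last item of its run, then $\theta d_m=\theta d_{m+1}/A\le X/A=w_0/2$. Separate the last item from each run. This partitions the initial segment into at most $2k+2$ intervals, called *plateaus*, on each of which $\pi$ varies by at most $w_0/2$.

**Step (iii): Losses in a block.** Put $U_m=x_m-\pi_m$. For a block $F$, let $\mu_F$ be the maximum of $0$ and all $U_m$ in earlier blocks. Let $\Delta_F$ be the increase in this maximum when $F$ is included. The *loss* on an owner of item $m$ is $x_m$ minus her payment.

An owner of $m\in F$ obtains utility at least $\mu_F$, so her loss is at least $\mu_F\ge0$. Call $m$ *kept* if $U_m\ge\mu_F$. If $m$ is not kept, Lemma 7.1(c) shows that its owners choose zero or an item of an earlier block. Their loss is then at least $\delta_t$, where $t$ is the scale of $F$.

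A kept item has $\pi_m\le X$ and $U_m\in[\mu_F,\mu_F+\Delta_F]$. For two items of $F$ in one plateau, the values $U_m$ differ by at least $w_t/2$. So each plateau contains at most $1+2\Delta_F/w_t$ kept items of $F$.

**Step (iv): Counting.** Call a scale *light* if at most $L^2/288$ plateaus start in it. By (6), at least $T/2$ scales are light. We claim that a light scale $t$ has at least $L^2/8$ items whose owners each give a loss of at least $\delta_t$.

If $\mu_F\ge\delta_t$ for the block $F=(t,L/2)$, every item in the second half of the scale qualifies.

Otherwise, the increments $\Delta_F$ of the first $L/2$ blocks sum to less than $\delta_t$. At most $L/8$ of these blocks have $\Delta_F>4w_t$. At most $L/8$ of them contain more than $L/36$ plateau starts. At least $L/4$ blocks remain. Each meets at most $1+L/36$ plateaus, and so has at most $9(1+L/36)\le L/2$ kept items. This proves the claim.

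The total loss is therefore at least
$$\frac T2\cdot\frac{L^2}8\cdot\frac{2^{T-1}}{4L}=\frac{TL2^T}{128}>\frac{R_{\rm pro}}{128L}\ge\varepsilon R_{\rm pro}.$$
The left side does not depend on the program, so $R_k<(1-\varepsilon)R_{\rm pro}$. ∎

### 7.5 Proof of Theorem 4.1

Write $R=R_{\rm pro}$, which is positive by Lemma 7.1(a). For $j\ge2$, let
$$\gamma_j=\max_{0\le u\le1}(u^{j-1}-u^j)=\frac{(j-1)^{j-1}}{j^j}.$$
For $0<u\le1$,
$$u^{j-1}-u^j=\int_{j-1}^ju^t\ln(1/u)\,dt\le\int_{j-1}^j\frac{dt}{et}.$$
Hence $\sum_{j=2}^n\gamma_j\le(\ln n)/e$.

**Step (i): Bound an arbitrary program.** Take sorted choices, and set $s_{n+1}=r_{n+1}=0$. Owner $j$ could choose $s_{j+1}$, so
$$\sum_jr_j=\sum_jj(r_j-r_{j+1})\le\sum_jj\big(v_j(s_j)-v_j(s_{j+1})\big).\tag{7}$$

Partition $[0,s_1]$ into cells, each contained in some $[s_{j+1},s_j]$, and put $Q_I=j$ for such a cell $I$. Let $m_j(I)$ be the positive part of the left derivative of $v_j$ at the right endpoint of $I$. Put $\theta_I=m_{Q_I}(I)$.

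The functions $(v_j')^+$ are bounded and monotone. As the mesh tends to zero, $\sum_IQ_I\theta_I|I|$ therefore converges to a value at least the right side of (7). It suffices to bound this sum by $R(1+\sum_{j=2}^n\gamma_j)$.

**Step (ii): Chains.** A *chain* labels a final segment of the cells with pairs $(p_I,N_I)$, where $N_I\in\{1,\dots,n\}$ and $0\le p_I\le m_{N_I}(I)$. Both coordinates must be non-increasing from left to right. Its *value* is $\sum_Ip_IN_I|I|$. We claim that this value is at most $R$.

By concavity of the $v_j$, copying the leftmost label to earlier cells gives another chain. So assume that all cells are labeled. Offer the commission with slope $p_I$ on $I$ and slope zero after $s_1$. It is progressive and non-decreasing.

If $p_I>0$ and $i\le N_I$, the ordering gives $v_i'\ge p_{I'}$ almost everywhere on each cell $I'$ up to and including $I$. Owner $i$ then has a best response at or beyond the right endpoint of $I$. Summing payments cell by cell proves the claim.

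**Step (iii): Build a valuable chain.** Process the cells from right to left. Before processing $I$, raise a counter $Q$ to $Q_I$ in unit steps. We track three quantities:

- $V$, the sum of $Q_I\theta_I|I|$ over the processed cells;
- $(p,N)$, the leftmost label of the current chain;
- $y$, the value of the chain divided by $R$, so that $0\le y\le1$.

Initially $Q=N=1$ and $p=y=V=0$. We maintain $N\le Q$ and
$$\frac VR\le\sum_{j=2}^Q\gamma_j+y^{Q/N}.\tag{8}$$

Raising $Q$ by one lowers $y^{Q/N}$ by at most $\gamma_{Q+1}$, as one sees by taking $u=y^{1/N}$. So (8) is preserved.

Processing $I$ adds $Q\theta_I|I|/R$ to the left side. There are two cases, with the convention $0^0=1$.

*Case 1: $\theta_I\le p\,y^{Q/N-1}$.* Label $I$ with $(p,N)$. Then $y$ grows by $pN|I|/R$. By convexity, $y^{Q/N}$ grows by at least $Qp\,y^{Q/N-1}|I|/R\ge Q\theta_I|I|/R$.

*Case 2: $\theta_I>p\,y^{Q/N-1}$.* Multiply the first coordinate of every existing label by $\kappa=\min\{1,\theta_I/p\}$, with $\kappa=1$ if $p=0$. Label $I$ with $(\theta_I,Q)$. The result is a chain, and $\kappa\ge y^{Q/N-1}$. The new exponent in (8) is $1$, and the new value of $y$ is
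$$\kappa y+Q\theta_I|I|/R\ge y^{Q/N}+Q\theta_I|I|/R.$$

Thus (8) holds throughout. At the end $y\le1$, which gives the upper bound on $\Lambda_n$.

**Step (iv): The lower bound.** Let
$$d_j=\sqrt j-\sqrt{j-1},\qquad v_j(s)=\frac{\min\{s,d_j\}}{\sqrt j}\qquad(1\le j\le n),$$
and put $d_{n+1}=0$. This market is ordered. Under the commission with slope $1/\sqrt j$ on $(d_{j+1},d_j)$, owner $j$ chooses $d_j$. Therefore
$$R_{\rm all}\ge\sum_j\sqrt j\,(d_j-d_{j+1})=\sum_jd_j^2\ge1+\sum_{j=2}^n\frac1{4j}.$$

By Theorem 3.3 and Lemma 7.1(b), it suffices to consider non-decreasing progressive commissions. By Lemma 7.1(c), owner $j$ then pays $0$ or $P(d_j)$. Let $m$ be the last owner with a positive payment. Then $P(d_m)\le d_m/\sqrt m$, and concavity gives $P(d_j)\le d_j/\sqrt m$ for $j\le m$. Hence $R_{\rm pro}\le1$, because $\sum_{j\le m}d_j=\sqrt m$.

**Step (v): Two owners.** The upper bound gives $\Lambda_2\le5/4$. In the market of Section 5, consider a progressive program with $s_1\ge s_2=z$.

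If $0<z<1$, then $z$ maximizes $v_2$ minus the tangent at $z$, so that tangent has slope $1-z$. Hence
$$r_1+r_2\le2v_2(z)+(1-z)^2=1.$$
If $z=0$, only owner 1 pays, and she pays at most $1$. If $z=1$, each owner pays $P(1)\le1/2$. Since $R_{\rm all}\ge5/4$ in this market, $\Lambda_2=5/4$. ∎

### 7.6 Proof of Theorem 4.3

The upper bound follows from Lemma 7.1(a). For tightness, let $A>1$ and $d_j=A^{j-n-1}$ for $1\le j\le n+1$. Let $v_j$ rise linearly from the origin to $(d_j,1/j)$, and then fall along the line through $(d_{j+1},0)$.

The commission $\max_jv_j$ defines a program and equals $1/j$ at $d_j$. It extracts the full surplus, so $R_{\rm all}=H_n$.

Now take a progressive $P$ with positive revenue. Owner $n$ can obtain utility $-P(1)$, so the revenue is at most $H_n+P(1)$. Thus $P(1)>-H_n$. By Lemma 7.1(c), an owner $j$ with a positive payment may be assumed to choose $d_j$.

Let $m$ be the last such owner, and let $j\le m$ be any of them. Write $d_m=(1-t)d_j+t$, where $0\le t\le1/A$. Concavity gives
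$$\frac1m\ge P(d_m)\ge(1-t)P(d_j)+tP(1)\ge P(d_j)-\frac{1+H_n}A.$$
Summing over these at most $m$ owners yields $R_{\rm pro}\le1+n(1+H_n)/A$. Let $A\to\infty$. ∎

### 7.7 Proof of Proposition 2.2

Consider two markets whose costs are positive on $(0,1]$ and differ uniformly by at most $\gamma$. Let $R$ and $\widetilde R$ be their values of any one of $R_k$, $R_{\rm pro}$ and $R_{\rm all}$. We claim that
$$\widetilde R\ge(1-\eta)(R-2n\gamma/\eta)\qquad(0<\eta<1).$$

For $R_{\rm pro}$ and $R_{\rm all}$, apply Lemma 7.2 with $\widehat P=P$. For $R_k$, apply it with $\widehat P=\min\{qs/(1-\eta),\ell_1,\dots,\ell_k\}$. This function agrees with $P$ at every chosen level, because an owner who shares receives positive pay.

Taking $\eta=\sqrt\gamma$ and exchanging the two markets shows that all three revenues are continuous under such perturbations.

All our examples have costs that are positive on $(0,1]$. Extend $c_i$ by zero to negative arguments, and set
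$$\tilde c_i(s)=\frac1\xi\int_{s-\xi}^sc_i(t)\,dt+\frac{i\xi s^2}2.$$
These functions are convex and continuously differentiable, and they converge uniformly to $c_i$ as $\xi\to0$. They satisfy $\tilde c_i(0)=\tilde c_i'(0)=0$, and $\tilde c_i'>0$ on $(0,1]$. If the market is ordered, their derivatives are strictly ordered on $(0,1]$.

The utilities $\tilde f_i(x)=\tilde c_i(1)-\tilde c_i(1-x)$ thus have the required properties. Each example establishes either a strict inequality or a bound on an infimum or supremum, and these persist as $\xi\to0$. ∎
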